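# Gauss-MCM: a preserved central model solves monotone variational inequalities with $d\kappa^{1/3}$ bits per link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without compression, a distributed strongly monotone variational inequality in dimension $d$ with condition number $\kappa$ costs $\tilde O(d\kappa)$ bits per link. Earlier compressed methods reduce only the uplink part of this cost. We reduce both directions to $\tilde O(d\kappa^{1/3}+d\kappa/\sqrt N+\kappa)$ bits with $N$ workers, in $\tilde O(\kappa)$ rounds, with no similarity or higher-order smoothness assumption. Among methods whose evaluation points are determined by the downlink, the bound is optimal in high dimension up to logarithms, and broadcasting a common message requires $\Omega(d\kappa)$ bits.

## 1. Federated equilibrium problems and compression

**General framework.** A server is linked to $N\ge2$ workers. Worker $i$ can evaluate an operator $F_i:\mathbb R^d\to\mathbb R^d$, and $F=\frac1N\sum_iF_i$. The server knows a nonempty closed convex set $\mathcal W$, with projection $\Pi$ and normal cone $\partial\iota$. It seeks $w_*$ such that

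$$0\in F(w_*)+\partial\iota(w_*).$$

This covers convex minimization, convex–concave saddle problems, monotone games and fixed points of Euclidean contractions.

**Assumption 1 (Lipschitz operators).** Each $F_i$ is $L_i$-Lipschitz, with $L_i>0$ and $\frac1N\sum_iL_i^2\le L^2$.

**Assumption 2 (Strong monotonicity).** For all $w,w'\in\mathbb R^d$, $\langle F(w)-F(w'),w-w'\rangle\ge\mu\|w-w'\|^2$. We set $\kappa=L/\mu$.

**Assumption 3 (Scale).** $\|w_*\|\le R_0$, and $\|F_i(w_*)\|\le L_iR_0$ for all $i$.

These constants are known, and $R_0$ enters only through logarithms. The local operators need not be monotone or close to one another.

**Communication constraints.** In one round, the server sends a nonempty binary word to each worker. Each worker evaluates its operator at one point and replies. Links operate in parallel, so a round lasts as many bits as its longest downlink word plus its longest uplink word. The *communication time* is the sum over rounds. Random seeds are shared in advance, and arithmetic is not counted.

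Below, $c$ and $C$ are absolute constants, and $\tilde O$ hides powers of logarithms of $d,N,\kappa,R_0^2/\varepsilon$.

## 2. Double compression: related work and summary of rates

MCM [PD21] keeps an exact model on the server and gives the workers a perturbed copy. Its variant Rand-MCM draws a separate perturbation for each worker. Philippenko and Dieuleveut proved a gain from this for quadratic objectives, in a lower-order term. They asked whether the gain extends beyond quadratics and whether the induced smoothing can be exploited.

Later gains from worker-dependent downlinks rely on function similarity [GTR24]. For general nonconvex problems and random sparsification, Tyurin [Tyu25] showed that the downlink cost barely improves with $N$. For strongly convex minimization, the best total cost that we know of is $\tilde O(d\sqrt\kappa)$ [TR23, CMR26], and [CMR26, §5] sees little prospect of a downlink gain from more workers. Variational inequalities appear harder still, because first-order methods need order $\kappa$ iterations [ZHZ22].

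**Table 1.** Communication time, up to logarithms, for $d\ge\kappa$.

| Method | Problem | Downlink message | Uplink + downlink |
|---|---|---|---|
| 2Direction [TR23], BiCoLoR [CMR26] | minimization | common | $d\sqrt\kappa$ |
| Extragradient [Kor76] | variational inequality | common | $d\kappa$ |
| MASHA [BRD+22] | variational inequality | common | $d\kappa$ (uplink alone: $d+d\kappa/\sqrt N$) |
| **Gauss-MCM** (Theorem 1) | variational inequality | per worker | $d\kappa^{1/3}+d\kappa/\sqrt N$ |
| Lower bound (Theorems 2, 3) | variational inequality | per worker | $d\kappa^{1/3}+d\kappa/\sqrt N$ |
| Lower bound (Theorem 3) | variational inequality | common | $d\kappa$ |

The lower bounds hold under the restrictions stated in Sections 7 and 8. For $N\le\kappa^{4/3}$, both directions together cost no more than the uplink of MASHA. For $N\gg\kappa$, the bound also improves on the accelerated methods for minimization.

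**Outline.** Section 3 turns compression noise into smoothing. Section 4 studies an idealized algorithm whose iterates are easy to predict. Section 5 implements its steps with few bits, and Section 6 proves convergence. Sections 7 and 8 give the lower bounds.

## 3. Compression noise as smoothing

Hegazy et al. [HLLD24] observed that a downlink compressor with exactly Gaussian error implements randomized smoothing. We need such a compressor at far less than one bit per coordinate. We use the Poisson construction of Li and El Gamal [LE18].

**Lemma 1 (Gaussian compression).** *For $s>0$, there is a code by which a sender holding $\Delta\in\mathbb R^d$ delivers $\mathcal C_s(\Delta)=\Delta+sZ$, where $Z$ is standard Gaussian and independent of the past. On $N$ links with independent seeds, inputs $\Delta_i$ and levels $s_i$, the longest word has expected length at most*

$$C\big(\max_i\|\Delta_i\|^2/s_i^2+\log N\big).$$

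*Proof.* Take $s=1$. Let $P$ be the law of $\Delta+Z$, and let $h(y)=\exp(\langle\Delta,y\rangle-\|\Delta\|^2/2)$ be its density with respect to the standard Gaussian. The seed provides independent standard Gaussians $Y_k$ and the arrival times $\tau_k$ of a unit Poisson process. The sender transmits $I=\arg\min_k\tau_k/h(Y_k)$ in at most $2\log_2I+1$ bits. The receiver outputs $Y_I$.

The points $(Y_k,\tau_k/h(Y_k))$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. Its lowest point $(Y_I,\Theta)$ therefore has law $P\otimes\mathrm{Exp}(1)$. Given this point, $I-1$ is Poisson with mean at most $\Theta h(Y_I)$. Hence $\mathbb EI\le1+\mathbb E_Ph=1+e^{\|\Delta\|^2}$. Conclude with $\mathbb E\max_i\ln I_i\le\ln\sum_i\mathbb EI_i$. ∎

We also use plain rounding, which sends a vector $v$ with error at most $r$ in $O(d\log(2+\|v\|/r))$ bits.

Fix $\sigma>0$, and put $r=\sigma\sqrt d$ and $F_\sigma(w)=\mathbb EF(w+\sigma Z)$. The operator $F_\sigma$ is $L$-Lipschitz and $\mu$-strongly monotone. Let $w_\sigma$ be the zero of $F_\sigma+\partial\iota$. The estimate $\|F_\sigma-F\|\le Lr$ only gives $\|w_\sigma-w_*\|\le\kappa r$. Monotonicity gives more.

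**Lemma 2 (Smoothing bias).** $\|w_\sigma-w_*\|\le\sqrt\kappa\,r$.

*Proof.* With $\xi=\sigma Z$,

$$\begin{aligned}\mu\|w_\sigma-w_*\|^2&\le\mathbb E\langle F(w_\sigma+\xi)-F(w_*),\,w_\sigma+\xi-w_*\rangle\\&=\langle F_\sigma(w_\sigma)-F(w_*),w_\sigma-w_*\rangle+\mathbb E\langle F(w_\sigma+\xi)-F(w_\sigma),\xi\rangle .\end{aligned}$$

The first term is nonpositive because $\partial\iota$ is monotone. The second is at most $Lr^2$. ∎

Workers will reuse their noise over many rounds, so the central model will depend on it. The next lemma allows any such dependence.

**Lemma 3 (Averaging over workers).** *There is an absolute constant $C_0\ge2$ such that the following holds with $\chi^2=C_0L^2\ln N/N$. Let $Z_1,\dots,Z_N$ be independent standard Gaussians, and let*

$$D(w)=\frac1N\sum_iF_i(w+\sigma Z_i)-F_\sigma(w).$$

*For every fixed $z$ and every random $w$, possibly depending on the $Z_i$,*

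$$\mathbb E\|D(w)\|^2\le\chi^2\big(r^2+\mathbb E\|w-z\|^2\big).$$

*Proof.* Write $\chi_0^2=L^2\ln N/N$. For fixed $w$ and a unit vector $v$, $\langle v,D(w)\rangle$ is a centered function of $(Z_1,\dots,Z_N)$ with Lipschitz constant at most $L\sigma/\sqrt N$. By Gaussian concentration, it is subgaussian with variance proxy $L^2\sigma^2/N$.

For each integer $j\ge0$, take a net of mesh $2^jr/\sqrt N$ in the ball of radius $2^jr$ around $z$, with at most $(3\sqrt N)^d$ points. Let $M_j$ be the maximum of $\|D\|$ on this net. Using a $1/2$-net of the sphere, $M_j$ is at most twice a maximum of $(15\sqrt N)^d$ of the variables above. Since $\sigma^2d=r^2$, we obtain $\mathbb EM_j^4\le C\chi_0^4r^4$.

Given $w$, let $j$ be the least index with $\|w-z\|\le2^jr$. Then $4^jr^2\le4(r^2+\|w-z\|^2)$. As $D$ is $2L$-Lipschitz,

$$\|D(w)\|^2\le2M_j^2+\frac{8L^24^jr^2}{N}\le C\chi_0^24^jr^2+2\sum_{l\ge0}\frac{M_l^4}{4^l\chi_0^2r^2}.$$

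Take expectations. ∎

## 4. Ghost algorithm

Let $B$ be maximal monotone and $\lambda$-strongly monotone, and let $K\ge1$ be an integer. Define the resolvent $p(y)$ by

$$\lambda K\,(y-p(y))\in B(p(y)).\tag{1}$$

Our Ghost algorithm is the exact proximal point method $y_{k+1}=p(y_k)$ [Roc76].

**Why expect $\kappa^{1/3}$?** Suppose that the distance to the solution is $R$ and that the first step has length $R/K$. The squared differences between consecutive steps then sum to at most $R^2/K^2$. Over $K$ steps, linear extrapolation therefore predicts a typical iterate to within $r=RK^{-3/2}$. Lemma 2 tolerates noise of this size as soon as $K\gtrsim\kappa^{1/3}$.

Summability estimates of this kind are standard for averaged iterations; see [TD24] for anchored versions. The relation $K=(R/r)^{2/3}$ is the one obtained by ball acceleration in convex minimization [CJJ+20]. We need a version that tolerates errors comparable to the prediction error.

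**Proposition 1 (Contraction for Ghost, with errors).** *Let $y_{-1}=y_0,y_1,\dots$ be random points. Put*

$$p_k=p(y_k),\quad v_k=y_k-p_k,\quad e_k=y_{k+1}-p_k,\quad\rho_k=\|2y_k-y_{k-1}-p_k\|,$$

*and $\Phi_k=\mathbb E\|v_k\|^2+5\,\mathbb E\|e_k\|^2$. Let $n=8K$. Suppose that $\mathbb E\|v_0\|^2\le144Kr^2$, and that $\mathbb E\|e_k\|^2\le(\mathbb E\rho_k^2+r^2)/80$ for $0\le k\le n$. Then*

$$\Phi_n\le Kr^2,\qquad\max_{k\le n}\Phi_k\le155Kr^2,\qquad\sum_{k=0}^n\mathbb E\rho_k^2\le1400Kr^2.$$

*Proof.* Let $k\ge1$ and $\Delta=v_k-v_{k-1}$. Since $p_k-p_{k-1}=e_{k-1}-v_k$, strong monotonicity gives

$$\langle\Delta,e_{k-1}-v_k\rangle\ge\frac1K\|e_{k-1}-v_k\|^2\ge\frac1K\Big(\frac12\|v_k\|^2-\|e_{k-1}\|^2\Big).$$

We have $2\langle\Delta,v_k\rangle=\|v_k\|^2-\|v_{k-1}\|^2+\|\Delta\|^2$ and $2\langle\Delta,e_{k-1}\rangle\le\frac12\|\Delta\|^2+2\|e_{k-1}\|^2$. Hence

$$(1+\tfrac1K)\|v_k\|^2+\tfrac12\|\Delta\|^2\le\|v_{k-1}\|^2+4\|e_{k-1}\|^2 .$$

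Moreover $\rho_k=\|\Delta+e_{k-1}\|$, so $\frac12\|\Delta\|^2\ge\frac14\rho_k^2-\frac12\|e_{k-1}\|^2$. Take expectations and add $5(1+\frac1K)\mathbb E\|e_k\|^2\le(\mathbb E\rho_k^2+r^2)/8$ to obtain

$$(1+\tfrac1K)\Phi_k+\tfrac18\mathbb E\rho_k^2\le\Phi_{k-1}+\tfrac18r^2.\tag{2}$$

As $\rho_0=\|v_0\|$, we have $\Phi_0\le154Kr^2$. Iterating (2) gives $\Phi_k\le(1+\frac1K)^{-k}\Phi_0+Kr^2/8$. The first two claims follow, since $(1+\frac1K)^{n}\ge256$. Summing (2) gives the third. ∎

## 5. A practical algorithm: the downlink memory mechanism

Each Ghost step will require an approximation of the zero $u$ of $A+\partial\iota$, where

$$A(w)=F_\sigma(w)+\nu(w-q)$$

and the server knows $\nu>0$ and $q$. Starting from a point $a$ at distance about $r$ from $u$, we want to spend only $\tilde O(d)$ bits in total over $\tilde O(1+L/\nu)$ rounds.

We modify Tseng's forward–backward–forward method [Tse00] by adding momentum at every dyadic time scale. This keeps the path of the central model cheap to describe. The downlink memories are arranged in a binary tree, as in private continual counting [DNPR10]. The uplink compresses differences from a stored value, as in [MGTR19, BRD+22].

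**Parameters.** Let $\theta=1/200$ and $\gamma=1/(4(L+\nu))$. Let $J$ be the least positive integer with $2^J/(J+1)\ge1/(\theta^2\nu\gamma)$. Put $T=2^J$ and $\beta=\gamma/(J+1)$. Then

$$1\le\theta^2\nu\beta T\le2,\qquad J=O(\log(2+L/\nu)),\qquad T=O(J(1+L/\nu)).\tag{3}$$

**Central model.** The procedure $\mathrm{Solve}(\nu,q,a)$ first rounds $a$ to a point $z_0$ within distance $r$ and sends it to all workers. Worker $i$ returns $h^i$ with $\|h^i-F_i(z_0)\|\le L_ir$. For $t=0,\dots,T-1$, the server computes

$$\begin{aligned}z_t&=z_{t-2^j}-\beta(J-j)\sum_{s=t-2^j}^{t-1}g_s\qquad(t>0,\ 2^j\text{ the largest power of 2 dividing }t),\\x_t&=\Pi\big(z_t-\gamma\hat A(z_t)\big),\\g_t&=(z_t-x_t)/\gamma+\hat A(x_t)-\hat A(z_t).\end{aligned}\tag{4}$$

It returns $\bar x=\frac1T\sum_tx_t$. Each estimate $\hat A$ takes one round, as follows.

**Downlink.** The parent of $z_t$ is $z_{t-2^j}$, and the parent of $x_t$ is $z_t$. This defines a fixed tree with root $z_0$ and depth at most $J+1$. Worker $i$ starts with $H^i(z_0)=z_0$. For a node $w$ with parent $w'$, it receives a compressed increment and sets

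$$H^i(w)=H^i(w')+\mathcal C_{\sigma/\sqrt{J+1}}(w-w').$$

If $w$ has depth $l$, the worker adds Gaussian noise of variance $\sigma^2(1-\frac l{J+1})$ per coordinate, drawn from its seed. The result is its local model $\hat w^i$. At every node, $\hat w^i=w+\sigma Z_i$ with $Z_1,\dots,Z_N$ independent standard Gaussians. The server stores none of the memories $H^i$.

**Uplink.** With $s_i=L_i\sigma/\sqrt{\nu\gamma}$, the server forms

$$\hat A(w)=\frac1N\sum_i\Big(h^i+\mathcal C_{s_i}\big(F_i(\hat w^i)-h^i\big)\Big)+\nu(w-q).$$

**Proposition 2 (Control of the error and of the message lengths).** *If $\nu\ge200\chi$, then*

$$\mathbb E\|\bar x-u\|^2\le(\|a-u\|^2+r^2)/80.$$

*The procedure uses $2T+1$ rounds, and its expected communication time is*

$$O\Big(J^3d\Big(1+\frac{\|a-u\|^2}{r^2}\Big)+T\log N+d\log\Big(2+\frac{\|a\|+R_0}r\Big)\Big).$$

*Proof.* Let $\rho^2=\|z_0-u\|^2+r^2\le3(\|a-u\|^2+r^2)$. Define

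$$X=\sum_t\mathbb E\|x_t-u\|^2,\qquad Y=\sum_t\mathbb E\|z_t-x_t\|^2,\qquad Q=\sum_I\Big\|\sum_{t\in I}g_t\Big\|^2,$$

where $I$ ranges over all dyadic intervals of $\{0,\dots,T-1\}$. All second moments are finite, because the updates are Lipschitz and the noises are Gaussian.

*Step 1: oracle errors.* At each node, $\hat A(w)=A(w)+D+\zeta$. Here $D$ is the error of Lemma 3, and $\zeta$ is fresh centered noise with

$$\mathbb E\|\zeta\|^2\le\frac{L^2r^2}{N\nu\gamma}\le\frac{\chi^2r^2}{\nu\gamma}.$$

By Lemma 3, the values $\mathbb E\|D\|^2$ at the $2T$ nodes sum to at most $\chi^2S$, where

$$S=\sum_{\text{nodes }w}\big(r^2+\mathbb E\|w-z_0\|^2\big)\le5(X+Y+T\rho^2).$$

*Step 2: an energy inequality.* Induction along the tree shows that

$$z_t=z_0-\beta\sum_{I\ni t}\ \sum_{s\in I,\ s<t}g_s .$$

Indeed, the inner sums at levels $0,\dots,j$ are empty for both $t$ and $t-2^j$. At each of the other $J-j$ levels, they differ by the block in (4). Expanding the square on each interval gives

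$$\sum_t\langle g_t,z_t-z_0\rangle=\frac\gamma2\sum_t\|g_t\|^2-\frac\beta2Q .$$

The full interval appears in $Q$, so $\langle\sum_tg_t,z_0-u\rangle\le\beta Q/4+\rho^2/\beta$. Add $\sum_t\langle g_t,x_t-z_t\rangle$ and complete the square:

$$\sum_t\langle g_t,x_t-u\rangle\le\frac{\rho^2}\beta-\frac\beta4Q+\sum_t\Big(\frac\gamma2\|\hat A(x_t)-\hat A(z_t)\|^2-\frac{\|z_t-x_t\|^2}{2\gamma}\Big).\tag{5}$$

The difference $\hat A(x_t)-\hat A(z_t)$ consists of $A(x_t)-A(z_t)$ and four error terms, and $A$ is $\frac1{4\gamma}$-Lipschitz. By Cauchy–Schwarz on these five terms, the last sum in (5) has expectation at most

$$-\frac Y{3\gamma}+\frac{5\gamma}2\chi^2S+\frac{5T\chi^2r^2}\nu .$$

*Step 3: strong monotonicity.* By (4), $g_t-\hat A(x_t)\in\partial\iota(x_t)$. The noise $\zeta$ at $x_t$ is centered given $x_t$. Strong monotonicity of $A+\partial\iota$ and Young's inequality therefore give

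$$\mathbb E\sum_t\langle g_t,x_t-u\rangle\ge\frac\nu2X-\frac{\chi^2S}{2\nu}.$$

Combine this with (5), and use $\chi\le\theta\nu$, $\gamma\nu\le1/4$ and (3):

$$\frac\nu2X+\frac Y{3\gamma}+\frac\beta4\mathbb EQ\le12\theta^2\nu T\rho^2+6\theta^2\nu(X+Y).$$

Absorbing the last term yields $\nu X+Y/\gamma+\beta\,\mathbb EQ\le48\theta^2\nu T\rho^2$. Thus

$$X\le48\theta^2T\rho^2,\qquad Y\le96(J+1)\rho^2,\qquad\beta^2\mathbb EQ\le96\rho^2.\tag{6}$$

The error bound follows from $\mathbb E\|\bar x-u\|^2\le X/T$ and $144\theta^2\le1/80$.

*Step 4: bits.* Different nodes $z_t$ use different dyadic intervals. The squared lengths of the tree edges therefore have expected sum at most $J^2\beta^2\mathbb EQ+Y=O(J^2\rho^2)$. By Lemma 1, the downlink time is $O(J^3\rho^2/\sigma^2+T\log N)$.

On the uplink,

$$\|F_i(\hat w^i)-h^i\|\le L_i\big(\|w-z_0\|+\sigma\|Z_i\|+r\big),\qquad\mathbb E\max_i\|Z_i\|^2=O(d+\log N).$$

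Lemma 1 bounds the uplink time by $O(\nu\gamma S/\sigma^2+T\log N)$. By (6), $S=O(T\rho^2)$, and by (3), $\nu\gamma T=O(J)$. Substitute $1/\sigma^2=d/r^2$. The initial rounding, with Assumption 3, accounts for the remaining term. ∎

## 6. Convergence of Gauss-MCM

Proposition 1 needs a short first step. We obtain it by following a regularization path. Set

$$K=\big\lceil8\kappa^{1/3}+6400\,\chi/\mu\big\rceil=O\big(\kappa^{1/3}+\kappa\sqrt{\ln N/N}\big).$$

**Definition 1 (Gauss-MCM).** Start with $\bar w=0$ and $R=R_0$. While $R^2>\varepsilon$, run the following epoch with $r=RK^{-3/2}$.

1. In one round with plain rounding, obtain $h$ with $\|h-F_\sigma(\bar w)\|\le3Lr$. Set $y=\Pi(\bar w-h/L)$.
2. For $\lambda=L,L/2,\dots$, down to the first value at most $\mu/16$, run one stage. Set $y_{-1}=y_0=y$ and compute, for $k=0,\dots,8K$,
$$y_{k+1}=\mathrm{Solve}\Big(\lambda(K+1),\ \frac{\bar w+Ky_k}{K+1},\ 2y_k-y_{k-1}\Big).$$
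Then set $y=y_{8K+1}$.
3. Replace $\bar w$ by $y$ and $R$ by $R/2$.

The output is $w_{\rm out}=\Pi(\bar w)$.

**Theorem 1 (Convergence of Gauss-MCM).** *Under Assumptions 1 to 3, $\mathbb E\|w_{\rm out}-w_*\|^2\le\varepsilon$. The method uses $\tilde O(\kappa)$ rounds, and its expected communication time is*

$$\tilde O\Big(d\kappa^{1/3}+\frac{d\kappa}{\sqrt N}+\kappa\Big).$$

*Proof.* Write $\|\cdot\|_{L^2}$ for the root mean square norm. We show that an epoch that starts with $\|\bar w-w_*\|_{L^2}\le R$ ends with error at most $R/2$.

Lemma 2 and $K\ge8\kappa^{1/3}$ give $\|w_\sigma-w_*\|\le R/8$. Hence $R'=\|\bar w-w_\sigma\|$ satisfies $\|R'\|_{L^2}\le2R$. Note also that $\sqrt K\,r=R/K$.

Let $B_\lambda=F_\sigma+\partial\iota+\lambda(\cdot-\bar w)$. The target of each call to Solve is the resolvent (1) of $B_\lambda$ at $y_k$. Since $\nu\ge\mu K/32\ge200\chi$, Proposition 2 applies conditionally on the past. It supplies the error hypothesis of Proposition 1.

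We use two consequences of monotonicity. First, $y\mapsto y-p(y)$ is nonexpansive, and

$$\|y-p(y)\|\le\|b\|/(\lambda K)\quad\text{for every }b\in B_\lambda(y).\tag{7}$$

Second, the zero $w_\lambda$ of $B_\lambda$ satisfies $\langle\bar w-w_\lambda,w_\lambda-w_\sigma\rangle\ge0$, so $\|w_\lambda-\bar w\|\le R'$. Strong monotonicity gives $\|p_k-w_\lambda\|\le K\|v_k\|$, and thus

$$\|p_k-\bar w\|\le R'+K\|v_k\|.\tag{8}$$

*Every stage starts with $\|v_0\|_{L^2}\le12R/K$.* In the first stage, the definition of $y_0$ gives $F_\sigma(y_0)-h\in B_L(y_0)$. Since $w_\sigma=\Pi(w_\sigma-F_\sigma(w_\sigma)/L)$, we have $\|y_0-w_\sigma\|\le2R'+3r$. Hence $\|F_\sigma(y_0)-h\|\le L(3R'+6r)$, and (7) proves the claim.

Suppose that the claim holds at stage $\lambda$, and let $n=8K$. Proposition 1 bounds $\|v_n\|_{L^2}$ and $\|e_n\|_{L^2}$ by $R/K$. The next stage starts at $p_n+e_n$, and

$$\lambda Kv_n-\tfrac\lambda2(p_n-\bar w)\in B_{\lambda/2}(p_n).$$

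By nonexpansiveness, (7) and (8), its first step has norm at most $\|e_n\|+3\|v_n\|+R'/K$. This is at most $6R/K$ in $L^2$.

*Error at the end of the epoch.* In the last stage,

$$\lambda\big(Kv_n-(p_n-\bar w)\big)\in(F_\sigma+\partial\iota)(p_n).$$

By strong monotonicity and (8), $\|p_n-w_\sigma\|_{L^2}\le4R\lambda/\mu\le R/4$. Therefore

$$\|y_{n+1}-w_*\|_{L^2}\le R/K+R/4+R/8\le R/2.$$

*Cost.* A stage makes $O(K)$ calls, and Proposition 1 gives $\sum_k\mathbb E\rho_k^2/r^2=O(K)$. By the same proposition and (8), every starting point has $L^2$ norm $O(R_0)$. Jensen's inequality then bounds each rounding cost by $\tilde O(d)$.

By Proposition 2, a stage takes $\tilde O(K+L/\lambda)=\tilde O(\kappa)$ rounds and expected time $\tilde O(dK+\kappa)$. There are $O(\log 2\kappa)$ stages per epoch and logarithmically many epochs. ∎

**Corollary 1 (Monotone case).** *Suppose that $F$ is only monotone and that $\mathcal W$ has diameter $D_{\mathcal W}$. Let $\kappa_\varepsilon=1+2LD_{\mathcal W}^2/\varepsilon$. A point $w\in\mathcal W$ with $\mathbb E\max_{u\in\mathcal W}\langle F(u),w-u\rangle\le\varepsilon$ can be found in expected time $\tilde O(d\kappa_\varepsilon^{1/3}+d\kappa_\varepsilon/\sqrt N+\kappa_\varepsilon)$. Here the logarithms also involve bounds on $\mathcal W$ and on the $F_i$ over $\mathcal W$.*

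*Proof.* Fix $w^\circ\in\mathcal W$, and add $\mu(\cdot-w^\circ)$ to every $F_i$, with $\mu=\varepsilon/(2D_{\mathcal W}^2)$. The regularized solution $w_\mu$ satisfies, for all $u\in\mathcal W$,

$$\langle F(u),w_\mu-u\rangle\le\langle F(w_\mu),w_\mu-u\rangle\le\mu D_{\mathcal W}^2=\varepsilon/2.$$

The gap is Lipschitz with constant $G=\max_{\mathcal W}\|F\|$. Apply Theorem 1 with accuracy $(\varepsilon/2G)^2$. ∎

## 7. Can more workers improve on $\kappa^{1/3}$?

Call a method **server-driven** if each worker's evaluation point is a function of the seeds and of the words that it has received. Encoders, decoders and the server's computation are arbitrary. MCM, Rand-MCM, MASHA, 2Direction and Gauss-MCM are server-driven. Methods with local steps are not.

Call a method **accurate** if $\mathbb E\|w_{\rm out}-w_*\|^2\le10^{-4}\|w_*\|^2$ on every unconstrained instance with $\frac12\le\|w_*\|\le\kappa$ and all $F_i(w_*)=0$.

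The lower bounds concern a fixed downlink budget, with the uplink free. They are comparable with Theorem 1. Indeed, run Gauss-MCM with $R_0=\kappa$ and $\varepsilon=10^{-5}$, and output $0$ if it exceeds a large constant times its expected-time bound. By Markov's inequality, this is an accurate method with a fixed budget.

We will use that there are at most $4^b$ sequences of nonempty words of total length at most $b$.

**Theorem 2.** *Let $\kappa\ge C$ and $d\ge C\kappa^{4/3}\log(Nd)$. Every accurate server-driven method needs downlink time at least $c\,d\kappa^{1/3}$.*

The instance combines Nemirovski's chain [Nem94] with a wall in the spirit of [BJL+19]. Here the wall makes a query uninformative unless it is described precisely.

*Proof.* Put $\mu=1/(\kappa-1)$, $K=\lfloor(1024\mu)^{-1/3}\rfloor$ and $\delta=1/(128K^2)$. Draw a uniformly random orthonormal family $v_1,\dots,v_{2K}$. Let $P_j^\perp$ be the projector onto the orthogonal complement of $v_1,\dots,v_j$. Define

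$$W_j(x)=\max\{\langle u,x\rangle:\|u\|\le1,\ |\langle u,v_i\rangle|\le\delta\text{ for }i\le j\},$$

$$\ell_i(x)=4-\frac{4i+\langle v_i,x\rangle}{4K},\qquad f_j=\max\{W_j,\ell_1,\dots,\ell_j\}.$$

Each $f_j$ is convex, nonnegative and 1-Lipschitz, and $W_j(x)\ge\|P_j^\perp x\|$. Let $F^{(j)}(x)=x-\operatorname{prox}_{f_j}(x)+\mu x$. Every worker holds $F=F^{(2K)}$, which is $(1+\mu)$-Lipschitz and $\mu$-strongly monotone.

*Step 1: the solution.* The point $w_*$ minimizes the Moreau envelope of $f_{2K}$ plus $\frac\mu2\|\cdot\|^2$. At $16K\sum_iv_i$, this objective is at most $32K^2\delta+256K^3\mu\le\frac12$. The envelope is at least $\max\{0,f_{2K}-\frac12\}$. Hence $\|w_*\|^2\le1/\mu$ and $f_{2K}(w_*)\le1$, which give

$$\|w_*\|\le91K^{3/2},\qquad\langle v_i,w_*\rangle\ge4K\quad\text{for all }i.\tag{9}$$

*Step 2: uninformative queries.* Say that $x$ *hits* $v_j$ if $\langle v_j,x\rangle>\|P_{j-1}^\perp x\|/6$. Let $p=\operatorname{prox}_{f_j}(x)$. Then $x-p$ is a convex combination of the gradients of the active $\ell_i$ and of one maximizer $u$ in $W_j(p)$. The weight of $u$ is zero if $W_j$ is inactive.

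We claim that $F(x)=F^{(j)}(x)$ if $x$ does not hit $v_j$ and

$$|\langle v_i,u\rangle|\le\delta,\qquad|\langle v_i,p\rangle|\le\delta\|P_j^\perp p\|\qquad\text{for all }i>j.\tag{10}$$

The first condition gives $W_{2K}(p)=W_j(p)$, with the same maximizer. Suppose that $\ell_i(p)>f_j(p)$ for some $i>j$. Comparing with $W_j(p)$ gives

$$\|P_j^\perp p\|<4-\frac1K+\frac\delta{4K}\|P_j^\perp p\|,$$

so $\|P_j^\perp p\|<4$. Comparing with $\ell_j(p)$ gives $\langle v_j,p\rangle>4-4\delta\ge2$. Since $\|x-p\|\le1$, we get $\langle v_j,x\rangle\ge1$ and $\|P_j^\perp x\|\le5$. Then $x$ hits $v_j$, a contradiction. Thus $f_{2K}(p)=f_j(p)$ and $x-p\in\partial f_{2K}(p)$, which proves the claim.

*Step 3: a simulated run.* Fix the seeds, and suppose that the budget is $Kd/400$. Start a counter at $j=1$. In each round, increase $j$ for as long as some query of that round hits $v_j$. Abort if $j=K+1$, and otherwise answer with $F^{(j)}$.

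Recall that a uniform unit vector of $\mathbb R^n$ has a given coordinate above $t$ with probability at most $e^{-nt^2/2}$.

When the counter reaches $j$, the history depends only on $v_1,\dots,v_{j-1}$. The current queries, and all queries possible within $d/400$ further downlink bits, lie in a set of at most $N4^{d/400}$ points determined by this history. Each of them hits $v_j$ with probability at most $e^{-d/144}$. So, except with probability $KNe^{-d/300}$, every increment takes more than $d/400$ bits and the run does not abort.

When an answer is given with counter $j$, the vectors $p$ and $u$ depend only on $v_1,\dots,v_j$. There are at most $NKd$ queries, so (10) fails at some query with probability at most $8NK^2d\,e^{-\delta^2d/4}$. Outside these two events, the simulated run is the real run.

*Step 4: the output.* The simulated output depends only on $v_1,\dots,v_K$. Let $\bar v=K^{-1/2}\sum_{i>K}v_i$. Then $|\langle\bar v,w_{\rm out}\rangle|\le\delta\|w_{\rm out}\|$, except with probability $2e^{-\delta^2d/4}$. With (9), this gives

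$$4K^{3/2}\le\langle\bar v,w_*\rangle\le(1+\delta)\|w_{\rm out}-w_*\|+91\delta K^{3/2}.$$

Hence $\|w_{\rm out}-w_*\|\ge3K^{3/2}\ge\|w_*\|/31$. By the condition on $d$, the three failure probabilities sum to at most $1/2$. Some instance therefore has $\mathbb E\|w_{\rm out}-w_*\|^2\ge\|w_*\|^2/2000$. ∎

## 8. Do we need worker-dependent messages?

**Theorem 3.** *Let $\kappa\ge C$ and $d\ge C\kappa^2$, and consider an accurate server-driven method.*

1. *If it sends the same word to all workers in each round and makes at most $cd/\kappa^2$ evaluations in total, it needs downlink time at least $c\,d\kappa$.*
2. *If $\kappa\ge C\sqrt N$ and it uses at most $cd/\kappa^2$ rounds, it needs downlink time at least $c\,d\kappa/\sqrt N$.*

The instances are affine, so some limit on evaluations is needed: $d+1$ of them would reveal the operator.

*Proof of part 1.* Identify $\mathbb R^d$ with $\mathbb C^n$, where $n=\lfloor d/2\rfloor$. If $d$ is odd, let $F$ act as the identity on the remaining coordinate. Fix a unit vector $e_1$, let $q=\frac{\kappa-1}{\kappa+1}$, and draw a Haar unitary matrix $U$. Every worker holds

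$$F(w)=w-qUw-e_1 .$$

This operator is $(1+q)$-Lipschitz and $(1-q)$-strongly monotone. Its zero is $w_*=\sum_{k\ge0}q^kU^ke_1$. The law of $U$ is invariant under multiplication by a phase, so $\mathbb E\|w_*\|^2=1/(1-q^2)\ge\kappa/4$.

Fix the seeds, and let $b$ be the downlink budget. Apply complex Gram–Schmidt to $e_1$ followed by the queries. Pad the result by a fixed rule to an orthonormal frame $e_1,\dots,e_M$ of fixed length, with $2M/n\le(1-q)^2$. Each $e_t$ is determined by $Ue_1,\dots,Ue_{t-1}$. The whole frame is also determined by the downlink, so it takes at most $4^b$ values. Let $P_t$ be the projector onto the span of $e_1,\dots,e_t$.

*Step 1: the best estimate.* Given $Ue_1,\dots,Ue_t$, the law of $U$ is invariant under $U\mapsto U(P_t+e^{i\phi}P_t^\perp)$. Averaging the series for $w_*$ over $\phi$ gives

$$m_t:=\mathbb E[w_*\mid Ue_1,\dots,Ue_t]=(I-qUP_t)^{-1}e_1 .$$

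Any output has mean square error at least $\mathbb E\|w_*\|^2-\mathbb E\|m_M\|^2$.

With $a_t=e_t^*m_{t-1}$, the martingale increments are

$$m_t-m_{t-1}=qa_t(I-qUP_t)^{-1}Ue_t .$$

The Neumann series gives $\|(I-qUP_t)^{-1}y\|\le\|y\|+\|P_ty\|/(1-q)$. Given the past, $Ue_t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The conditional mean of $\|P_tUe_t\|^2$ is thus at most $2M/n\le(1-q)^2$. Since $m_0=e_1$ and $a_1=1$,

$$\mathbb E\|m_M\|^2\le5+4\sum_{t\ge2}\mathbb E|a_t|^2.\tag{11}$$

*Step 2: the unexplored part stays bounded.* Let $\varrho_t=P_t^\perp m_t$. From $\|m_t-e_1\|=q\|P_tm_t\|$ we get

$$\|\varrho_t\|^2\le\|m_t\|^2-\|m_t-e_1\|^2\le2|e_1^*m_t|.$$

For $k\ge1$, it is known that $\mathbb E|\operatorname{tr}U^k|^2=\min(k,n)$ [DE01]. Conjugation invariance then gives

$$\mathbb E|e_1^*U^ke_1|^2=\frac{\min(k,n)+n}{n(n+1)}\le\frac2n .$$

Thus $\mathbb E|e_1^*w_*|^2\le1+\frac2{n(1-q^2)}\le2$. Doob's inequality yields $\mathbb E\max_t\|\varrho_t\|^4\le32$.

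*Step 3: aiming at it costs bits.* For $t\ge2$, let $\alpha_t=|e_t^*\varrho_{t-1}|^2/\|\varrho_{t-1}\|^2$, with $0/0=0$, and let $\alpha=\sum_{t\ge2}\alpha_t$. Then $|a_t|^2=\alpha_t\|\varrho_{t-1}\|^2$.

First consider a fixed frame, and define $m_t,\varrho_t,\alpha_t$ by the same explicit formulas. The corner $P_tUP_t$ determines $P_tm_t=(I-qP_tUP_t)^{-1}e_1$, the norm of $\varrho_t=qP_t^\perp UP_tm_t$, and $\alpha_2,\dots,\alpha_t$.

Multiplying $U$ on the left by a unitary that fixes $e_1,\dots,e_t$ preserves its law and this corner, and it rotates $\varrho_t$. Given the corner, the direction of $\varrho_t$ is therefore uniform in a space of complex dimension $n-t$. So $\alpha_{t+1}>x$ has conditional probability at most $(1-x)_+^{n-t-1}\le e^{-nx/2}$. It follows that $\mathbb Ee^{n\alpha/4}\le2^M$.

Summing over the possible frames gives $\mathbb Ee^{n\alpha/4}\le4^b2^M$ for the actual run. Hence $\|\alpha\|_{L^2}\le C(b+M)/n$. By (11), Step 2 and Cauchy–Schwarz,

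$$\mathbb E\|m_M\|^2\le5+C(b+M)/n .$$

If $b\le cd\kappa$ and $\kappa\ge C$, this is at most $\frac12\mathbb E\|w_*\|^2$, so the method is not accurate.

*Proof of part 2.* Build the operator above with condition number $\kappa'=\kappa/\sqrt{2N}$. Give $N$ times this operator to worker 1, and give the zero operator to the others. Take $L_1=N(1+q)$ and $L_i=L_1/\sqrt N$ for $i>1$. Assumption 1 holds with $L=\sqrt{2N}(1+q)$, so $L/\mu=\kappa$. Only the queries of worker 1 carry information, and they are determined by the words on its link. The argument of part 1 shows that this link needs $cd\kappa'$ bits. ∎

## 9. Conclusion and open directions

**Summary.**

1. In high dimension, the optimal communication time of server-driven methods with at most $cd/\kappa^2$ rounds is $\tilde\Theta(d\kappa^{1/3}+d\kappa/\sqrt N)$. Gauss-MCM attains it in $\tilde O(\kappa)$ rounds.
2. The worker-dependent downlink of Rand-MCM, combined with Gaussian noise, saves a factor $\min(\sqrt N,\kappa^{2/3})$ over broadcasting, up to logarithms. The gain is in the leading term and holds for nonlinear operators.
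3. Smoothing is what permits this gain. Because the law of the noise is fixed, the averaged replies track one monotone operator, whose solution is within $\sqrt\kappa\,r$ of the true one.

**Open directions.**

1. The lower bounds do not cover local steps, and the bound $d\kappa/\sqrt N$ uses unequal constants $L_i$.
2. Theorem 1 assumes exact local evaluations. Combining it with optimal sample complexity for stochastic operators remains to be done.
3. The encoder of Lemma 1 is information-theoretic. Can ordinary sparsification or quantization achieve the same rate?
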